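# Time Scales of Blocking in Critical Insensitive Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under insensitive load balancing, the blocking probability of a server farm depends on job sizes only through their mean. We ask how long the farm must run before the fraction of jobs it actually loses resembles this probability, and what the losses look like until then.

We consider $n$ processor sharing servers with room for $\theta\ge2$ jobs each. The system is stationary, with Poisson arrivals in the critical window $n+an^{1/(\theta+1)}$ of Jonckheere and Prabhu. For a job size $S$ of mean one and an observation time $t$, the answer is governed by
$$n^{\frac{\theta-1}{\theta+1}}\;\mathbb E\big[S\min(S/t,1)\big].$$
For arbitrary job-size distributions, the ratio of observed to stationary blocking tends to $0$ if and only if this quantity diverges. If some moment of $S$ of order greater than one is bounded, the ratio tends to $1$ if and only if the quantity vanishes.

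We then identify the dynamics at the threshold for a fixed distribution. With finite variance, the number of free places converges to a reflected diffusion, and the distribution affects only the clock. With a regularly varying tail of index $\alpha\in(1,2)$, the limit solves a reflected fractional Langevin equation driven by fractional Brownian motion of Hurst index $(\alpha-1)/2$. All these limits have the same one-dimensional marginal.

## 1 Introduction

Erlang's formula can be applied without knowing the distribution of call durations. Bonald, Jonckheere and Proutière [3] obtained a counterpart for processor sharing servers with finite buffers. Sending each job to a uniformly chosen free place makes the stationary queue lengths insensitive to the job-size distribution.

Jonckheere and Prabhu [6] analysed this policy for $n$ identical servers with buffer depth $\theta$. They found a critical window of arrival rates, of width $n^{1/(\theta+1)}$, in which the blocking probability has order $n^{-\theta/(\theta+1)}$. This gives a staffing rule valid for every job-size distribution.

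A blocking probability is an average over infinite time, whereas a service guarantee or a simulation concerns a finite period. Insensitivity does not say how long that period must be. The transient mean-field limit in [6] does not say so either, since it cannot resolve the critical window. For the classical loss model, which is the case $\theta=1$, Srikant and Whitt [12] give approximations for the required run length. For $\theta\ge2$ we know of no result on the critical dynamics of the policy, even with exponential job sizes.

Two lines of work come closest. The first gives diffusion limits for policies such as join-the-shortest-queue with exponential job sizes [4, 5, 10, 17]. In [5, 17], the averaged number of idle servers supplies the drift of a one-dimensional diffusion, and the same mechanism appears here. An invariance principle for randomized load balancing with general sizes, in a different regime, is proved in [1].

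The second line describes many-server queues with general service times by convolution equations. See [11], and the Volterra–Skorokhod reflection used in [16] for fluid limits of loss queues. In those models a job in service progresses at constant speed. Here its speed depends on the occupancy of its server, and the relevant time scale diverges with $n$.

Aggregated heavy-tailed traffic is classically approximated by fractional Brownian motion with Hurst index above $1/2$ [14]. In our system the long jobs also give the restoring force a long memory. The result is the overdamped fractional Langevin equation, studied without reflection by Li, Liu and Lu [8]. A version with inertia and soft reflecting walls was simulated in [15].

### Contributions

We study the stationary system in the critical window, for fixed $\theta\ge2$.

We first determine when the blocking probability can be observed (Theorem 1). The job-size distribution may depend on $n$, and needs neither a density nor a regular tail. The criterion is the quantity displayed in the abstract. Three of the four implications need no further assumption. The law of large numbers needs either a bounded moment of order greater than one, or an observation time of at most $\exp(n^{o(1)})$.

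For a fixed distribution, the threshold time is
$$T_n\sim\tfrac12\,\mathbb E[S^2]\;n^{\frac{\theta-1}{\theta+1}}
\qquad\text{or}\qquad
T_n=n^{\frac{\theta-1}{(\theta+1)(\alpha-1)}+o(1)},$$
according to whether the variance is finite or the tail is regularly varying with index $\alpha\in(1,2)$. In both cases we prove a joint functional limit theorem for the free places and the lost jobs on the scale $T_n$ (Theorem 2). We then compute the limiting probability that a small fraction of this time contains a loss (Theorem 3).

The only input from queueing theory is the product form of the stationary law, including residual sizes. We use it to replace sums over jobs by their conditional means, in the spirit of equilibrium fluctuation theory for particle systems [7]. The resulting error bounds are uniform over job-size distributions.

## 2 Review of the insensitive policy

*Notation.* We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $|\phi|_1=\int|\phi|$ for a function. Limits are taken as $n\to\infty$, and inequalities are asserted for large $n$. Constants $C,C_q$ may depend on $\theta$ and on the load parameter $a$. Unless an assumption on job sizes is in force, they do not depend on the job-size distribution.

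There are $n$ processor sharing servers of unit speed, each holding at most $\theta$ jobs. Jobs arrive as a Poisson process of rate $\lambda$. Their sizes are independent copies of a variable $S>0$ with $\mathbb ES=1$.

If server $i$ holds $x_i$ jobs, it has $y_i=\theta-x_i$ free places. Let $Y=\sum_iy_i$, let $N=n\theta-Y$ be the number of jobs, and let $I$ be the number of idle servers. An arrival joins server $i$ with probability $y_i/Y$, and is lost if $Y=0$.

It is convenient to measure work by the time it would take on a full server. Put $\sigma=\theta S$, and let $r_j$ be $\theta$ times the remaining work of job $j$. Let $R$ have the nonincreasing density $p(r)=\mathbb P(\sigma>r)/\theta$ on $(0,\infty)$. For Lipschitz $f$ with $f(0)=0$,
$$\mathbb Ef(\sigma)=\theta\,\mathbb Ef'(R).\tag{1}$$
If job $j$ is at server $i$, then $r_j$ decreases at speed $v_j=\theta/x_i\in[1,\theta]$. This speed is $1$ on full servers, and at most $Y$ servers are not full. Hence
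$$\sum_jv_j=\theta(n-I),\qquad \sum_j(v_j-1)=Y-\theta I,\qquad \sum_j(v_j-1)^2\le\theta^2Y.\tag{2}$$

**Proposition 1** ([3]; [18, Theorem 2 and Example 2]). *For every job-size distribution of mean one, the following law is stationary. The vector $X$ of queue lengths has distribution*
$$\pi(x)\propto\lambda^{-Y}\,\frac{Y!}{\prod_iy_i!},\tag{3}$$
*and given $X$, the variables $r_j$ are independent copies of $R$.*

The system always starts from this law. The blocking probability is $B=\mathbb P(Y=0)$. We denote by $\mathcal L(t)$ the number of jobs lost in $[0,t]$, and call
$$\widehat B(t)=\frac{\mathcal L(t)}{\lambda t}$$
the observed blocking. Its mean is $B$ for every $t$.

## 3 Model and preliminary results

Fix $\theta\ge2$ and $a\in\mathbb R$, and set
$$b=n^{1/(\theta+1)},\qquad \lambda=n+ab,\qquad m=b^{\theta-1}/\theta .$$
We shall often use $n=\theta b^2m$, $b^\theta=\theta bm$ and $m\ge b/\theta$. The scaled free places, idle servers and loss intensity are
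$$Z=\frac Y{b^\theta},\qquad J=\frac Ib,\qquad \ell=\frac\lambda b\,\mathbf 1_{\{Y=0\}}.$$
Finally, let
$$V(z)=az+\frac{z^{\theta+1}}{(\theta+1)!},\qquad c_a=\Big(\int_0^\infty e^{-V(z)}dz\Big)^{-1}.$$

**Lemma 1.** *The variable $Z(0)$ converges in law to the density $c_ae^{-V}$ on $(0,\infty)$, and $\mathbb E\ell\to c_a$. For every $q<\infty$,*
$$\|Z\|_q+\|J\|_q\le C_q,\qquad \|J-Z^\theta/\theta!\|_q\to0 .$$

The first two assertions are essentially due to [6], where the limit law is given for $a=0$ and the blocking estimate is printed with the opposite sign of $a$. Appendix A proves the version we need.

The job-size distribution will enter through the function
$$\kappa(t)=m\,\mathbb E\big[1-e^{-R/t}\big].$$
It decreases continuously and strictly from $m$ to $0$, while $t\kappa(t)$ is nondecreasing. Since $p\le1/2$, we have $\kappa(1)\ge m/4$. Moreover,
$$\kappa(t)\le m\,\mathbb E\big[(R/t)\wedge1\big]\le2\kappa(t).\tag{4}$$
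By (1), it follows that
$$\kappa(t)\asymp n^{\frac{\theta-1}{\theta+1}}\,\mathbb E\big[S\min(S/t,1)\big],$$
with constants depending only on $\theta$. We define $T_n$ by $\kappa(T_n)=1$.

### 3.1 An approximate equation for the free places

A *test function* is a bounded, integrable Borel function $\phi:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0)$. Define
$$A\phi(s)=m\,\mathbb E[\phi(s)-\phi(s+R)],\qquad
\omega(\phi)=\int_0^\infty\Big(m\,\mathbb E\big[(\phi(s+R)-\phi(s))^2\big]\Big)^{1/2}ds .$$

Let $\Pi$ be the Poisson measure recording the arrival times and the values of $\sigma$ of all jobs, including the lost ones. Let $\widetilde\Pi$ be its compensated version. The two sources of noise are the initial residual sizes and the input:
$$\xi_0(\phi)=-\frac1{\theta b}\sum_j\Big(\int_0^{r_j(0)}\!\phi-\mathbb E\int_0^R\!\phi\Big),\qquad
\xi_1(\phi)=-\frac1{\theta b}\iint_{s>0}\Big(\int_s^{s+x}\!\phi\Big)\widetilde\Pi(ds,dx).$$
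Write $\xi=\xi_0+\xi_1$. We fix the conjugate exponents $q_0=16\theta$ and $q_1=q_0/(q_0-1)$.

**Lemma 2.** *For every test function $\phi$,*
$$\int_0^\infty\big(Z(s)-Z(0)\big)A\phi(s)\,ds+\int_0^\infty\big(a+J(s)-\ell(s)\big)\phi(s)\,ds=\xi(\phi)+\varepsilon(\phi),\tag{5}$$
*where $\|\varepsilon(\phi)\|_{q_1}\le Cb^{-7/16}\big(|\phi|_1+\omega(\phi)\big)$.*

*Proof.* Put $P\phi(s)=\mathbb E\phi(s+R)$ and
$$G(s)=\sum_j\int_s^{s+r_j(s)}\phi,\qquad
\mathcal E(s)=\sum_j(v_j-1)\big(\phi(s+r_j(s))-P\phi(s)\big).$$
The process $G$ tends to $0$ at infinity and does not jump at departures. By (2), its derivative between arrivals is
$$\sum_j\big[(1-v_j)\phi(s+r_j)-\phi(s)\big]=-N\phi-(Y-\theta I)P\phi-\mathcal E .$$
By (1), its jumps are compensated at rate $\theta(n+ab-b\ell)P\phi$. Let $M$ be the compensated sum of all the jumps. Then
$$0=G(0)+M+\int_0^\infty\big[-N(\phi-P\phi)+\theta b(a+J-\ell)P\phi-\mathcal E\big]ds .$$
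Since $\int_0^\infty(\phi-P\phi)=\mathbb E\int_0^R\phi$, we have
$$G(0)=N(0)\int_0^\infty(\phi-P\phi)-\theta b\,\xi_0(\phi).$$
Also $N(0)-N(s)=\theta bm\,(Z(s)-Z(0))$. Division by $\theta b$ gives (5), with
$$\varepsilon(\phi)=\frac1{\theta b}\int_0^\infty\!\mathcal E\,ds
+\frac1{\theta b}\iint\mathbf 1_{\{Y(s-)=0\}}\Big(\int_s^{s+x}\!\phi\Big)d\widetilde\Pi
+\int_0^\infty\!(a+J-\ell)(\phi-P\phi)\,ds .$$

We bound the three terms in turn. Proposition 1 and (2) give
$$\mathbb E\,\mathcal E(s)^2\le\theta^2\,\mathbb EY\,\operatorname{Var}\phi(s+R)\le Cbm\operatorname{Var}\phi(s+R).$$
By Minkowski's inequality, the first term has $L^2$ norm at most $Cb^{-1/2}\omega(\phi)$.

The second term is centred, with variance
$$\frac{\lambda B}{\theta^2b^2}\int_0^\infty\mathbb E\Big(\int_s^{s+\sigma}\!\phi\Big)^2ds\le\frac{\mathbb E\ell}{\theta b}\,|\phi|_1^2 .$$

For the third term, $0\le\ell\le Cb^\theta$ and $\mathbb E\ell\le C$ imply
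$$\|\ell\|_{q_1}\le Cb^{\theta/q_0}=Cb^{1/16}.\tag{6}$$
Since $\int_0^\infty|\phi-P\phi|\le m^{-1/2}\omega(\phi)\le Cb^{-1/2}\omega(\phi)$, the result follows. ∎

Define the quadratic forms
$$\Sigma_0(\phi)=m\operatorname{Var}\int_0^R\!\phi,\qquad
\Sigma_1(\phi)=\frac m\theta\int_0^\infty\mathbb E\Big(\int_s^{s+\sigma}\!\phi\Big)^2ds,\qquad \Sigma=\Sigma_0+\Sigma_1 .$$

**Lemma 3.** *We have $\mathbb E\,\xi_i(\phi)^2\le C\,\Sigma_i(\phi)$ for $i=0,1$. If $|\phi_n|_1$ is bounded and $\Sigma(\phi_n)\to\Sigma_*<\infty$, then $\xi(\phi_n)$ is asymptotically centred Gaussian with variance $\Sigma_*$, and asymptotically independent of $Z(0)$.*

*Proof.* Given $X(0)$, the variable $\xi_0(\phi)$ is a sum of independent centred terms bounded by $C|\phi|_1/b$. Their total variance is $\Sigma_0(\phi)N(0)/(n\theta)$, and $N(0)/(n\theta)\to1$ in probability.

The variable $\xi_1(\phi)$ is independent of the initial state. It is a compensated Poisson integral with integrand bounded by $C|\phi|_1/b$ and variance $\Sigma_1(\phi)\lambda/n$.

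A third-order expansion therefore shows that the characteristic function of $\xi(\phi_n)$ given $X(0)$ converges in probability to the Gaussian one. ∎

We shall mostly use the test functions $\chi_{u,h}=h^{-1}\mathbf 1_{[u,u+h)}$. They satisfy
$$\int_{\mathbb R}\big(\chi_{u,h}(s+r)-\chi_{u,h}(s)\big)^2ds=\frac{2(r\wedge h)}{h^2},$$
and the integrand vanishes for $s\ge u+h$. By Cauchy–Schwarz and (4),
$$\omega(\chi_{u,h})\le2\sqrt{(1+u/h)\,\kappa(h)},\qquad u\ge0.\tag{7}$$

## 4 The time scale of blocking

**Theorem 1.** *Let $t_n>0$, and let the job-size distribution, of mean one, depend arbitrarily on $n$.*

1. *$\widehat B(t_n)/B\to0$ in probability if and only if $\kappa(t_n)\to\infty$.*
2. *If $\widehat B(t_n)/B\to1$ in probability, then $\kappa(t_n)\to0$.*
3. *Suppose that $\sup_n\mathbb ES^{1+\epsilon}<\infty$ for some $\epsilon>0$, or that $t_n\le\exp(n^{o(1)})$. If $\kappa(t_n)\to0$, then $\widehat B(t_n)/B\to1$ in $L^1$.*

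The proof uses two estimates. The first says that $Z$ hardly moves over a time $t$ for which $\kappa(t)$ is large. The second says that it forgets its initial value when $\kappa(t)$ is small. We write
$$\bar\ell(t)=\frac1t\int_0^t\ell(s)\,ds,\qquad \bar J(t)=\frac1t\int_0^tJ(s)\,ds .$$

### 4.1 Short windows

**Lemma 4.** *Suppose that $\kappa=\kappa(t)\ge1$, and let $q\ge2$.*

*(a) $\|Z(t)-Z(0)\|_q\le C_q\kappa^{-1/2}$.*

*(b) If also $\kappa\le m/2$, then $\|\bar\ell(t)\|_q\le C_q\kappa^{1/2}$.*

*(c) There is a random variable $\Delta\ge0$ such that*
$$\|\Delta\|_q\le C_q\kappa^{-1/2},\qquad \mathbb E\big[(Z(0)-\Delta)_+\,\bar\ell(t)\big]\le C\kappa^{-1/2}.$$

*Proof.* Let $f(r)=1-e^{-r/t}$ and $\bar f=\mathbb Ef(R)=\kappa/m$. Put
$$H(s)=\sum_jf(r_j(s)),\qquad \eta(s)=-\frac1{\theta b\kappa}\sum_j\big(f(r_j(s))-\bar f\big).$$
Then $Z+\eta=n\theta/b^\theta-H/(\theta b\kappa)$.

Given $X(s)$, the summands in $\eta(s)$ are independent, centred and bounded by $1$. Their total variance is at most $n\theta\bar f=\theta^2b^2\kappa$. Rosenthal's inequality gives, for all $q\ge1$,
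$$\mathbb E\big[|\eta(s)|^q\mid X(s)\big]\le C_q\kappa^{-q/2}.\tag{8}$$
The same bound holds for the variable $\widetilde\eta(s)$ obtained by giving the $j$th summand the weight $v_j$.

The process $H$ jumps only at accepted arrivals. Using $f'=(1-f)/t$ together with (1) and (2), we find that its drift is
$$\frac{\theta b(1-\bar f)}t\,(a+J-\ell)-\frac{\theta b\kappa}t\,\widetilde\eta .$$
Its martingale part $M$ has jumps at most $1$, and
$$\langle M\rangle_t\le\lambda t\,\mathbb Ef(\sigma)^2\le2\lambda\theta\bar f\le Cb^2\kappa .$$
Thus
$$Z(s)+\eta(s)=Z(0)+\Lambda(s)+\zeta(s),\qquad \Lambda(s)=\frac{1-\bar f}{\kappa t}\int_0^s\ell,\tag{9}$$
where
$$\zeta(s)=\eta(0)-\frac{1-\bar f}{\kappa t}\int_0^s(a+J)+\frac1t\int_0^s\widetilde\eta-\frac{M(s)}{\theta b\kappa}.$$
Set $\Delta=\sup_{[0,t]}|\zeta|$. Lemma 1, (8) and the Burkholder–Rosenthal inequality give $\|\Delta\|_q\le C_q\kappa^{-1/2}$.

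Whenever $\ell(s)>0$ we have $Z(s)=0$, so (9) yields
$$Z(0)+\Lambda(s)-\Delta\le|\eta(s)|.\tag{10}$$
Since $\ell(s)$ is a function of $X(s)$, (8) gives $\mathbb E[|\eta(s)|^q\ell(s)]\le C_q\kappa^{-q/2}$. Dropping $\Lambda(s)$ in (10) proves (c). Dropping $Z(0)$ instead gives
$$\mathbb E(\Lambda(t)-\Delta)_+^q
=q\,\mathbb E\int_0^t(\Lambda-\Delta)_+^{q-1}d\Lambda
\le\frac q{\kappa t}\int_0^t\mathbb E\big[|\eta|^{q-1}\ell\big]ds\le C_q\kappa^{-(q+1)/2}.$$
Hence $\|\Lambda(t)\|_q\le C_q\kappa^{-1/2}$. This proves (b), and (a) follows from (9). ∎

### 4.2 Loss of memory

Consider two copies of the system with the same input $\Pi$. Their initial states are independent and stationary, and their routing choices use independent random variables. Quantities in the second copy carry a prime.

For reflected diffusions with monotone drift, such a coupling contracts by the classical energy estimate of Tanaka [13]. To imitate that estimate, we need (5) for narrow test functions located far from time $0$, where (7) is too weak. We get around this by decomposing the test function into dyadic pieces and applying Lemma 2 from a different starting time for each piece.

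**Proposition 2.** *If $t=t_n\le\exp(n^{o(1)})$ and $\kappa(t)\to0$, then*
$$\frac1t\int_0^t\mathbb E|Z(s)-Z'(s)|^{\theta+1}ds\to0 .$$

*Proof.* Let $K=\lceil b^{1/2}\rceil$, and define $\tau$ by $\kappa(\tau)=b^{1/4}$. Then $1\le\tau\le t$, and $\tau/t\le\kappa(t)/\kappa(\tau)\to0$. Put
$$D=Z-Z',\qquad Q=(J-\ell)-(J'-\ell'),\qquad \mathcal Q(\phi)=\int_0^\infty(D\,A\phi+Q\,\phi)\,ds .$$

*Step 1: restarting the equation.* Suppose that $\phi$ vanishes before time $w\ge0$, and let $\Psi(x)=\int_w^x\phi$. By stationarity we may apply Lemma 2 to both copies from time $w$. The terms $\xi_1$ coincide and cancel. Since $\int_w^\infty A\phi=m\,\mathbb E\Psi(w+R)$, Lemmas 1–3 give
$$\begin{aligned}\|\mathcal Q(\phi)\|_{q_1}\le C\Big\{&\int_0^w|A\phi|+m\,\mathbb E|\Psi(w+R)|+\big(m\,\mathbb E\Psi(w+R)^2\big)^{1/2}\\&+b^{-7/16}\big(|\phi|_1+\omega(\phi(w+\cdot))\big)\Big\}.\end{aligned}\tag{11}$$

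*Step 2: one dyadic piece.* Let $\phi=\chi_{u,h/2}-\chi_{u,h}$ with $h\ge2\tau$ and $u\ge Kh$, and take $w=u-Kh$. Then $0\le\Psi\le\mathbf 1_{[u,u+h]}$. As $p$ is nonincreasing,
$$m\,\mathbb E\Psi(w+R)\le m\,\mathbb P\big(Kh\le R\le(K+1)h\big)\le\frac{m\,\mathbb P(R\ge h)}K\le\frac{2\kappa(h)}K\le2b^{-1/4}.$$
For $s<w$, monotonicity of $p$ also gives $-A\phi(s)=m\int\phi(x)p(x-s)\,dx\ge0$. Therefore
$$\int_0^w|A\phi|\le-\int_{-\infty}^wA\phi=m\,\mathbb E\Psi(w+R).$$
By (7), $\omega(\phi(w+\cdot))\le C\sqrt{K\kappa(\tau)}\le Cb^{3/8}$. Hence (11) yields $\|\mathcal Q(\phi)\|_{q_1}\le Cb^{-1/16}$.

*Step 3: summing over scales.* Given $u\in[0,t]$, let $k$ be the least nonnegative integer with $2^{k+1}K\tau>u$. Then $k\le\log_2(1+t)$, and
$$\chi_{u,\tau}=\chi_{u,2^k\tau}+\sum_{i=1}^k\big(\chi_{u,2^{i-1}\tau}-\chi_{u,2^i\tau}\big).$$
Step 2 applies to each term of the sum. For $\chi_{u,2^k\tau}$ we use (11) with $w=0$. Here $0\le\Psi(R)\le\mathbf 1_{\{R>u\}}$, and (7) again bounds $\omega$ by $Cb^{3/8}$. With $\nu(u)=m\,\mathbb P(R>u)$, we obtain
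$$\|\mathcal Q(\chi_{u,\tau})\|_{q_1}\le C\big(\nu(u)+\nu(u)^{1/2}+b^{-1/16}\log(2+t)\big).$$
By (4), $t^{-1}\int_0^t\nu\le2\kappa(t)$. Our two assumptions therefore imply
$$\frac1t\int_0^t\|\mathcal Q(\chi_{u,\tau})\|_{q_1}\,du\to0 .\tag{12}$$

*Step 4: the energy estimate.* For $u\in\mathbb R$ let $d(u)=\int_0^\infty D\chi_{u,\tau}$. This process has bounded moments and vanishes for $u\le-\tau$. For $u\ge0$,
$$\mathcal Q(\chi_{u,\tau})=m\int_0^\infty\big(d(u)-d(u-r)\big)p(r)\,dr+\frac1\tau\int_u^{u+\tau}Q(s)\,ds .$$
Multiply by $d(u)$, average over $u\in[0,t]$ and take expectations. The left side tends to $0$ by (12) and Hölder's inequality. For the first term on the right, observe that
$$\int_0^td(u)\big(d(u)-d(u-r)\big)du\ge\frac12\int_0^t\big(d(u)^2-d(u-r)^2\big)du\ge-\frac12\int_{-(r\wedge\tau)}^0d(u)^2du .$$
That term thus contributes at least $-Cm\,\mathbb E[R\wedge\tau]/t\ge-C\kappa(t)$. Consequently,
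$$\limsup_n\;\frac1{t\tau}\int_0^t\!\int_u^{u+\tau}\mathbb E[d(u)Q(s)]\,ds\,du\le0 .\tag{13}$$

For $s\in[u,u+\tau]$, Lemma 4(a) gives $\|d(u)-D(s)\|_{q_0}\le Cb^{-1/8}$, while (6) gives $\|Q(s)\|_{q_1}\le Cb^{1/16}$. We may therefore replace $d(u)$ by $D(s)$ in (13).

Since $Z\ell=Z'\ell'=0$,
$$DQ=D(J-J')+Z'\ell+Z\ell'\ge D(J-J').$$
For $z,z'\ge0$ we have $(z-z')(z^\theta-z'^\theta)\ge|z-z'|^{\theta+1}$. Lemma 1 then gives, uniformly in $s$,
$$\mathbb E[D(s)Q(s)]\ge\mathbb E|D(s)|^{\theta+1}/\theta!-o(1).$$
Every $s\in[\tau,t]$ has weight $1/t$ in (13), and $\tau/t\to0$. This proves the proposition. ∎

### 4.3 Proof of Theorem 1

Write $t=t_n$ and $\kappa=\kappa(t)$. The counting process $\mathcal L$ has compensator $b\int_0^\cdot\ell$, so
$$\mathbb E\Big(\frac{\widehat B(t)}B-\frac{\bar\ell(t)}{\mathbb E\ell}\Big)^2=\frac1{bt\,\mathbb E\ell}.\tag{14}$$
If $\kappa$ is bounded, then $t\ge1$ for large $n$, and (14) tends to $0$.

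*Part 1.* Suppose that $\kappa\to\infty$. In Lemma 4(c), $(Z(0)-\Delta)_+$ converges in law to a strictly positive variable. Hence $\bar\ell(t)\to0$ in probability. Lenglart's inequality gives, for $x,y>0$,
$$\mathbb P\big(\widehat B(t)/B\ge x\big)\le y/x+\mathbb P\big(\bar\ell(t)\ge y\,\mathbb E\ell\big).$$
Thus $\widehat B(t)/B\to0$ in probability.

Conversely, suppose that $\kappa$ is bounded along a subsequence. Then $\bar\ell(t)$ is bounded in $L^2$ along it. For $\kappa\ge1$ this is Lemma 4(b). For $\kappa<1$, divide $[0,t]$ into equal blocks of length $h\in[T_n/2,T_n]$. Then $1\le\kappa(h)\le2$, and the lemma applies to each block. By (14), $\widehat B(t)/B$ is bounded in $L^2$. Having mean one, it cannot tend to $0$ in probability.

For the remaining parts, we apply (5) with $\phi=\chi_{0,t}$. When $\kappa$ is bounded, (7) gives
$$\bar\ell(t)=a+\bar J(t)+\int_0^t\big(Z(s)-Z(0)\big)A\phi(s)\,ds-\xi(\phi)+o_{L^1}(1).\tag{15}$$
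Let $\varrho=(R/t)\wedge1$. On $[0,t]$ we have $A\phi\ge0$, and $\int_0^tA\phi=m\,\mathbb E\varrho\le2\kappa$. Moreover $\Sigma_0(\phi)=m\operatorname{Var}\varrho$, and (1) gives $\Sigma_1(\phi)=2m\,\mathbb E[\varrho(1-\varrho)]$. Hence
$$\kappa-4\kappa^2/m\le\Sigma(\phi)\le4\kappa .\tag{16}$$

*Part 2.* By Part 1, it suffices to exclude a subsequence along which $\kappa$ has a positive finite limit. By (16), we may assume that $\Sigma(\phi)$ has one too. From (15),
$$\bar\ell(t)\ge a-2\kappa Z(0)-\xi(\phi)+o_{L^1}(1).$$
By Lemma 3, the right side converges in law to a variable that is unbounded above. Thus $\liminf\mathbb P(\bar\ell(t)>2c_a)>0$ along the subsequence. By (14), $\widehat B(t)/B$ does not tend to $1$.

*Part 3.* Suppose first that $t\le\exp(n^{o(1)})$. In the coupling of Section 4.2, $J'(s)$ is independent of $J(0)$. Lemma 1 and Hölder's inequality give, uniformly in $s$,
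$$|\operatorname{Cov}(J(0),J(s))|=\big|\mathbb E\big[J(0)(J(s)-J'(s))\big]\big|\le C\|Z(s)-Z'(s)\|_2+o(1).$$
Proposition 2 now shows that $\operatorname{Var}\bar J(t)\to0$. By (15) and (16), $\bar\ell(t)-a-\bar J(t)\to0$ in $L^1$. Therefore $\bar\ell(t)-\mathbb E\ell\to0$ in $L^1$, and (14) gives the claim.

Under the moment assumption, take $\epsilon\le1$ and $t'=n^{1/\epsilon}$. Then $\mathbb ER^\epsilon$ is bounded, and $\kappa(t')\le m\,\mathbb ER^\epsilon/n\to0$. Whenever $t>t'$, divide $[0,t]$ into equal blocks of length between $t'$ and $2t'$. The case already proved applies to one block. Stationarity and the triangle inequality complete the proof. ∎

## 5 Finer description at the threshold

In this section the job-size distribution is fixed and satisfies the following condition, for some $\beta\in(0,1]$.

**(R$_\beta$)** Either $\mathbb ES^2<\infty$ and $\beta=1$, or $x\mapsto\mathbb P(S>x)$ is regularly varying at infinity with exponent $-\alpha=-(1+\beta)$.

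By Karamata's theorems [2, Sections 1.5–1.7], $\int_0^x\mathbb P(R>r)\,dr$ is then regularly varying with exponent $1-\beta$, and $\mathbb E[1-e^{-R/t}]$ with exponent $-\beta$. Hence
$$\kappa(uT_n)\to u^{-\beta}\quad(u>0),\qquad T_n=n^{\frac{\theta-1}{\beta(\theta+1)}+o(1)}.\tag{17}$$
In two common cases, the same theorems give
$$T_n\sim\begin{cases}\frac12\,\mathbb E[S^2]\;n^{\frac{\theta-1}{\theta+1}}&\text{if }\mathbb ES^2<\infty,\\[4pt]
\theta\big(c\,\Gamma(1-\beta)\,m/\beta\big)^{1/\beta}&\text{if }\mathbb P(S>x)\sim cx^{-1-\beta}\text{ with }\beta<1.\end{cases}\tag{18}$$
Condition (R$_\beta$) implies the moment assumption of Theorem 1, so (17) has the following consequence.

**Corollary 1.** *Under (R$_\beta$), $\widehat B(t_n)/B$ tends to $1$ in probability if and only if $t_n/T_n\to\infty$. It tends to $0$ in probability if and only if $t_n/T_n\to0$.*

### 5.1 The process limit

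For a measure $\mu$ on $[0,\infty)$, write
$$\mathcal I^\beta\mu(u)=\frac1{\Gamma(\beta)}\int_0^u(u-s)^{\beta-1}\mu(ds).$$
Given $z_0\ge0$ and a continuous function $W$ with $W(0)=0$, consider the equation
$$Z_*(u)=z_0+W(u)+\mathcal I^\beta\big(dL_*-V'(Z_*)\,ds\big)(u),\qquad u\ge0,\tag{19}$$
where $V'(z)=a+z^\theta/\theta!$. A solution is a continuous pair $(Z_*,L_*)$ such that $Z_*\ge0$, $L_*$ is nondecreasing, $L_*(0)=0$ and $\int Z_*\,dL_*=0$. The reflection term, like the drift, passes through the memory kernel.

**Lemma 5.** *Equation (19) has at most one solution.*

The proof is in Appendix B. Existence for the inputs we need is part of the next theorem.

**Theorem 2.** *Assume (R$_\beta$). Let $W$ be the fractional Brownian motion of Hurst index $\beta/2$ with covariance*
$$\mathbb E[W(u)W(u')]=\frac{u^\beta+u'^\beta-|u-u'|^\beta}{\Gamma(1+\beta)},$$
*and let $z_0$ be independent of $W$ with density $c_ae^{-V}$. Then (19) almost surely has a unique solution, and*
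$$\Big(\frac{Y(uT_n)}{n^{\theta/(\theta+1)}},\;\frac{\mathcal L(uT_n)}{n^{1/(\theta+1)}\,T_n}\Big)_{u\ge0}\;\Longrightarrow\;(Z_*,L_*)$$
*in the Skorokhod space $D([0,\infty),\mathbb R^2)$. In particular, $Z_*$ is stationary with marginal density $c_ae^{-V}$ for every $\beta$.*

**Corollary 2.** *If $\mathbb ES^2<\infty$, the limit is the stationary reflected diffusion*
$$dZ_*=-\big(a+Z_*^\theta/\theta!\big)\,du+\sqrt2\,d\mathsf B+dL_*,$$
*where $\mathsf B$ is a standard Brownian motion. The job-size distribution enters only through the factor $\mathbb ES^2/2$ in (18).*

*Proof of Theorem 2.* Put $Z_n(u)=Z(uT_n)$ and $L_n(u)=T_n^{-1}\int_0^{uT_n}\ell$. The scaled loss count differs from $L_n$ by a martingale of variance at most $Cu/(bT_n)$. By Doob's inequality, it suffices to treat $(Z_n,L_n)$.

*Step 1: tightness.* Potter's bounds [2, Theorem 1.5.6] give constants $t_0$ and $c>0$ such that $\kappa(uT_n)\ge cu^{-\beta/2}$ for $t_0/T_n\le u\le1$. For smaller $u$ we have $\kappa(uT_n)\ge\kappa(t_0)\ge cm$.

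Let $\delta_n=n^{-3}T_n^{-2}$. By (17), $1/\delta_n$ is bounded by a power of $m$. Hence there is $c'>0$ such that Lemma 4(a) yields, for every $q$,
$$\|Z_n(s+u)-Z_n(s)\|_q\le C_qu^{c'},\qquad\delta_n\le u\le1 .\tag{20}$$
By Kolmogorov's criterion, the linear interpolations of $Z_n$ on the grid $\delta_n\mathbb N$ are tight in $C([0,\infty))$.

On a bounded interval, the probability that some grid cell contains two arrivals is $O(\lambda^2T_n^2\delta_n)=o(1)$. The process $Y$ decreases only at arrivals. So in a cell with at most one arrival, it lies between its initial value minus one and its final value plus one. Thus $Z_n$ is asymptotically uniformly close to its interpolation on bounded intervals. It is therefore tight, with continuous limits.

For fixed $u\le1$, Lemma 4(b) and (17) give
$$\limsup_n\|L_n(s+u)-L_n(s)\|_q\le C_qu^{1-\beta/2}.\tag{21}$$
Since $L_n$ is nondecreasing, a union bound over cells of length $u$, with $q>2$, shows that $L_n$ is also tight with continuous limits.

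Let $(Z_*,L_*)$ be a subsequential limit. The process $Z_*$ is stationary with marginal $c_ae^{-V}$, and $\mathbb EL_*(u)=c_au$. The identity $\int Z_n\,dL_n=0$ passes to the limit.

By (21), $L_*$ is locally Hölder of some order $\beta'>1-\beta$. The contribution of $[u-\delta,u]$ to $\mathcal I^\beta(dL_*)(u)$ is then $O(\delta^{\beta+\beta'-1})$, locally uniformly in $u$. Hence $\mathcal I^\beta(dL_*)$ is continuous. We may thus *define* a continuous process $W$ by (19), with $z_0=Z_*(0)$. Fubini's theorem gives $\mathbb E\int_0^\infty e^{-u}|W(u)|\,du<\infty$.

*Step 2: identification of $W$.* For integers $\gamma\ge1$, let
$$\phi_\gamma(s)=\frac\gamma{T_n}e^{-\gamma s/T_n}\mathbf 1_{\{s\ge0\}},\qquad
k_\gamma=\kappa(T_n/\gamma),\qquad
\widehat W(\gamma)=\gamma\int_0^\infty e^{-\gamma u}W(u)\,du .$$
Then $k_\gamma\to\gamma^\beta$, $A\phi_\gamma=k_\gamma\phi_\gamma$ on $[0,\infty)$, and $\omega(\phi_\gamma)\le k_\gamma^{1/2}$. Lemmas 1 and 2 give
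$$\xi(\phi_\gamma)=\gamma\int_0^\infty e^{-\gamma u}\Big\{\big[k_\gamma(Z_n(u)-Z_n(0))+V'(Z_n(u))\big]du-dL_n(u)\Big\}+o_{L^1}(1).$$
By stationarity, the part of the integral beyond $u_0$ is $O(e^{-u_0})$ in $L^1$. The kernel of $\mathcal I^\beta$ has Laplace transform $\gamma^{-\beta}$. So along the subsequence, $\xi(\phi_\gamma)$ converges in law to $\gamma^\beta\widehat W(\gamma)$, jointly in $\gamma$ and jointly with $Z_n(0)$.

A direct computation, using (1) for the second line, evaluates the bilinear forms associated with $\Sigma_0$ and $\Sigma_1$:
$$\begin{aligned}
\Sigma_0(\phi_\gamma,\phi_{\gamma'})&=k_\gamma+k_{\gamma'}-k_{\gamma+\gamma'}-k_\gamma k_{\gamma'}/m,\\
\Sigma_1(\phi_\gamma,\phi_{\gamma'})&=k_{\gamma+\gamma'}-\frac{\gamma k_\gamma+\gamma'k_{\gamma'}}{\gamma+\gamma'} .
\end{aligned}$$
Apply Lemma 3 to linear combinations of the $\phi_\gamma$. It shows that $(\widehat W(\gamma))_\gamma$ is a centred Gaussian family, independent of $Z_*(0)$, with
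$$\mathbb E\big[\widehat W(\gamma)\widehat W(\gamma')\big]=\frac{\gamma^{1-\beta}+\gamma'^{1-\beta}}{\gamma+\gamma'} .$$

The fractional Brownian motion in the statement has the same transformed covariance. To see this, let $e,e'$ be independent exponential variables of rates $\gamma,\gamma'$. Then $\mathbb E[e^\beta]=\Gamma(1+\beta)\gamma^{-\beta}$. Also $|e-e'|$ is exponential of rate $\gamma$ with probability $\gamma'/(\gamma+\gamma')$, and of rate $\gamma'$ otherwise.

*Step 3: conclusion.* The map $W\mapsto(\widehat W(\gamma))_{\gamma\ge1}$ is injective, by uniqueness of Laplace transforms. The map $(Z_*,L_*)\mapsto(z_0,W)$ is injective by Lemma 5. Both maps are Borel, so their inverses are Borel by the Lusin–Souslin theorem. It follows that $(z_0,W)$ has the stated law, that (19) is almost surely solvable for this input, and that all subsequential limits have the same law. ∎

**Remark.** For fractional Brownian motion with ordinary reflection, simulations show that the density is depleted or enhanced near the wall. In [15] this effect was observed to disappear, in equilibrium, for the fractional Langevin equation with inertia. Theorem 2 shows that it is absent for (19), as a consequence of the insensitivity of the queue.

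### 5.2 Windows containing a loss

Although the marginal of $Z_*$ does not depend on $\beta$, the clustering of losses does.

**Theorem 3.** *Assume (R$_\beta$). As $u\downarrow0$, both $\liminf_n$ and $\limsup_n$ of $\mathbb P(\mathcal L(uT_n)>0)$ are asymptotically equivalent to*
$$c_a\;\mathbb E\Big[\max_{[0,1]}W\Big]\;u^{\beta/2}.$$
*For $\beta=1$ this equals $2c_a\sqrt{u/\pi}$.*

*Proof.* By Theorem 2, both limits lie between $\mathbb P(L_*(u)>0)$ and $\mathbb P(\min_{[0,u]}Z_*=0)$.

By (20) and Kolmogorov's criterion, $\max_{[0,1]}Z_*$ has all moments. Hence, outside an event of probability $o(u^{\beta/2})$,
$$\big|\mathcal I^\beta(V'(Z_*)\,ds)\big|\le u^{3\beta/4}\quad\text{on }[0,u].$$
Let $W_u^*=\max_{[0,u]}(-W)$. The function $L_*$ vanishes up to the first zero of $Z_*$. Outside the exceptional event, (19) therefore gives
$$\{z_0<W_u^*-u^{3\beta/4}\}\subset\{L_*(u)>0\}\subset\Big\{\min_{[0,u]}Z_*=0\Big\}\subset\{z_0\le W_u^*+u^{3\beta/4}\}.$$
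The variable $W_u^*$ is independent of $z_0$ and has the law of $u^{\beta/2}\max_{[0,1]}W$. The density of $z_0$ is bounded and tends to $c_a$ at $0$. Dominated convergence gives the result. ∎

## 6 Engineering insights and future work

### Performance planning

Deeper buffers reduce the critical blocking probability to $B\sim c_an^{-\theta/(\theta+1)}$. They also lengthen the time over which this figure is meaningful, and the effect is amplified by heavy tails. Take $\theta=3$. By (18), exponential sizes give $T_n\sim\sqrt n$. Pareto sizes of mean one and index $3/2$ give $T_n\sim4\pi n/81$. The two farms have exactly the same blocking probability.

Under (R$_\beta$), a period much shorter than $T_n$ typically contains no loss at all, by Theorem 3. The mean is then carried by rare periods with far more losses than $B$ suggests. A staffing rule based on $B$ should therefore be accompanied by a comparison of $T_n$ with the period covered by the guarantee.

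### Simulation and measurement

If losses were independent, it would suffice to observe many more than $1/B$ arrivals. With finite variance, (18) gives instead
$$\lambda T_n\sim\tfrac12\,c_a^2\,\mathbb E[S^2]\;B^{-2}.$$
By Corollary 1, counting losses is consistent exactly when the number of arrivals is of larger order than this. With a regularly varying tail of index $\alpha\in(1,2)$, a strictly higher power of $1/B$ is needed.

### Future research directions

- Can the side condition in Part 3 of Theorem 1 be removed? It is used only to bound the number of dyadic scales in (12).
- How long does a farm started empty take to reach its critical equilibrium? Our estimates use stationarity at every time.
- With unequal speeds and buffers, the product form persists. Which servers then determine the time scale?

## A Proof of Lemma 1

We use the integral representation of [6], read as a mixture. Let $g(x)=\sum_{k\le\theta}x^k/k!$, and insert
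$$\lambda^{-Y}Y!=\lambda\int_0^\infty x^Ye^{-\lambda x}dx$$
into (3). After the substitution $x=z/b$, the stationary law has the following description. First draw $U$ with density proportional to $e^{-V_n}$, where
$$V_n(z)=az-n\log\big(e^{-z/b}g(z/b)\big).$$
Then draw the $y_i$ independently, as Poisson variables of parameter $U/b$ conditioned to be at most $\theta$. Normalization gives
$$\mathbb E\ell=\frac{\lambda B}b=\Big(\int_0^\infty e^{-V_n}\Big)^{-1}.$$

We have $V_n(0)=0$ and
$$V_n'(z)=a+\frac{z^\theta}{\theta!\,g(z/b)} .$$
Thus $V_n$ increases to $V$ as $n\to\infty$. For fixed large $n$, $V_n'(z)\to a+b^\theta>0$ as $z\to\infty$. Dominated convergence shows that $\mathbb E\ell\to c_a$, and that $U$ converges in law to $c_ae^{-V}$ with all moments bounded.

Given $U$, the variable $Y$ is stochastically dominated by a Poisson variable of mean $b^\theta U$. Its conditional mean is
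$$b^\theta U\Big(1-\frac{(U/b)^\theta}{\theta!\,g(U/b)}\Big),$$
and its conditional variance is at most $\theta b^\theta U$. Given $U$, the variable $I$ is binomial with mean $bU^\theta/(\theta!\,g(U/b))$.

Hence $Z$ and $J$ have bounded moments of every order, and $Z-U\to0$ and $J-U^\theta/\theta!\to0$ in probability. The lemma follows. ∎

## B Proof of Lemma 5

We use the maximum principle for fractional derivatives, as in [9], after mollification.

Let $(Z_1,L_1)$ and $(Z_2,L_2)$ be solutions. Their difference $D=Z_1-Z_2$ satisfies $D(0)=0$ and $D=\mathcal I^\beta\mu$, where
$$\mu=dL_1-dL_2-\big(V'(Z_1)-V'(Z_2)\big)ds .$$
On the open set $\{D>0\}$ we have $Z_1>0$, so $dL_1$ vanishes there. As $V'$ is increasing, $\mu\le0$ on this set. If $\beta=1$, it follows at once that $D\le0$.

Suppose that $\beta<1$, and let $k(s)=s^{-\beta}/\Gamma(1-\beta)$ for $s>0$. Extend $D$, $k$ and $\mu$ by zero to negative times. Then $(k*D)(u)=\mu([0,u])$. Let $\rho_\delta$ be a smooth probability density supported in $(0,\delta)$, and put $D_\delta=D*\rho_\delta$. Differentiating and integrating by parts gives
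$$(\mu*\rho_\delta)(u)=k(u)D_\delta(u)+\int_0^u|k'(s)|\big(D_\delta(u)-D_\delta(u-s)\big)ds .$$

Assume that $\max_{[0,u_0]}D>0$ for some $u_0$, and let $u$ maximize $D_\delta$ on $[0,u_0]$. For small $\delta$, the right side is strictly positive. By uniform continuity, $D>0$ on $[u-\delta,u]$, so the left side is nonpositive. This contradiction shows that $D\le0$.

In both cases, symmetry gives $D=0$. Hence $\mu=0$ and $L_1=L_2$. ∎
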